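\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\V}{\mathcal{V}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pmin}{p_{\min}}

\title{The Limits of Greedy Graph Finding from Epidemic Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the greedy algorithm for finding the parents of a node from the infection times of independent cascades. Netrapalli and Sanghavi proved that it works on trees. They expected it to work on locally tree-like graphs as well, and asked for a more general analysis. We determine how far their guarantee extends.

Suppose that the incoming edge probabilities of every node sum to at most $1-\alpha$, and that nodes are seeds with probability $p$. For a node with $d$ parents that lies on no cycle shorter than $g$, greedy is exact whenever $d\,(p+(1-\alpha)^{g-2})\le \alpha/128$, and it needs a factor $d$ fewer cascades than was known for trees. We construct graphs showing that this condition cannot be relaxed by more than a constant factor, either in the girth term (for all $d\ge2$, all $\alpha$ and all even $g$) or in the seeding term (for $p\le\alpha\le 1/10$). On these graphs greedy fails even with unlimited data.

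On arbitrary graphs, with small $p$ and enough cascades, we show that the worst-case number of false parents is $(1+o(1))\ln(1/\alpha)/\ln\frac{d}{d-1}$ as $\alpha\to0$, for $d\ge 2$. No fixed girth reduces this number. Finally, for every even $g$ we give graphs of in-degree at most two and girth at least $g$, with $\alpha$ of order $1/g$, on which the \textsc{NetInf} algorithm returns almost only false edges when $p$ is small. This happens although it is given the true incubation time, the true number of edges and unlimited data.
\end{abstract}

\section{Introduction}

When a disease, a rumor or a failure spreads through a network, it is often easy to record when each node was reached and hard to see the links that carried it. One would like to recover the links from the times. Perhaps the simplest method is greedy. To find the parents of node $i$, pick the node that was most often infected exactly one step before $i$, set aside the cascades that this choice explains, and repeat. The widely used \textsc{NetInf} algorithm \cite{GLK10}, when transmissions take one time step, applies this rule to all nodes at once.

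{\bf The question:} Netrapalli and Sanghavi \cite{NS12} proved that greedy recovers the parents exactly when the graph is a tree, the cascades have correlation decay, and seeds are rare. They stated the belief that this extends to locally tree-like graphs, such as random regular graphs. They also observed that greedy did well in experiments on graphs with short cycles, and asked for a more general proof of its performance. This raises two issues: {\em (a) exactness:} how tree-like must the graph be? and {\em (b) damage:} when greedy is not exact, how wrong can it be? We answer both, with examples and matching upper bounds.

\subsection{Summary of Our Results}

We use the model of \cite{NS12}. Each node is a seed with probability $p$, and the incoming edge probabilities of each node sum to at most $1-\alpha$. The node of interest has $d$ parents among $D$ candidates, its weakest incoming edge has probability $\pmin$, and it lies on no cycle shorter than $g$.

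{\bf (a) Exact recovery with cycles:} If $d\,(p+(1-\alpha)^{g-2})\le\alpha/128$, then greedy finds the parents with probability $1-\delta$ from $O(\log(2D/\delta)/(p\,\pmin))$ cascades (Theorem \ref{thm:exact}). Already on trees, this weakens the assumption of \cite{NS12} on $p$ and removes a factor $d$ from its sample bound.

{\bf (b) Lower bounds:} If $g$ is even and $(d-1)(1-\alpha)^{g-2}>8\alpha$, there is a graph of girth $g$ on which greedy fails for all small $p$, even with unlimited data. If $p\le\alpha\le1/10$ and $(d-1)p\ge50\alpha$, it fails on a tree (Theorem \ref{thm:twin}). So the girth that greedy needs is
\[
(1+o(1))\,\frac{\ln(d/\alpha)}{\ln(1/(1-\alpha))}
\]
as $d/\alpha\to\infty$, for $d\ge2$ and $\alpha$ bounded away from $1$. On random regular graphs with small $p$, greedy is exact outside a set of nodes of bounded expected size, and for some edge probabilities there really are exceptions (Corollary \ref{cor:regular}).

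{\bf (c) The number of false parents:} On every graph, for $d\ge2$, small $p$ and enough cascades, greedy returns all the parents and at most $\ln(8/\alpha)/\ln\frac d{d-1}$ other nodes (Theorem \ref{thm:upper}). As $\alpha\to0$ this is tight, including the leading constant, for every $d\ge 2$ and every fixed even girth (Theorem \ref{thm:many}).

{\bf (d) NetInf:} For every even $g$ there are graphs of in-degree at most two and girth at least $g$, with $\alpha=1/(3000g)$, on which one-step \textsc{NetInf} has arbitrarily small precision and recall. This holds for small $p$, with the true number of edges and unlimited data (Theorem \ref{thm:netinf}).

Our lower bounds concern the greedy rule and are not information-theoretic. Indeed, under the hypotheses of Theorem \ref{thm:upper} a single deletion pass repairs the output.

\subsection{Related Work}

\noindent{\bf Greedy inference from cascades:} The closest result is Theorem 2 of \cite{NS12}. It covers trees, assumes $p<\alpha^2\pmin/(16ed)$, and uses $O(d\log(D/\delta)/(p\,\pmin))$ cascades. We know of no later recovery guarantee or counterexample for this algorithm. The guarantee for \textsc{NetInf} in \cite{GLK10} is that its objective value is within a factor $1-1/e$ of the optimum. It does not say that the chosen edges are correct.

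\noindent{\bf Other estimators:} Graphs with cycles can be learned by maximum likelihood and its regularized forms \cite{NS12,DGSS14,PH15}, and by other statistics of the cascades \cite{ACKP13,ZCSZ21}. Information-theoretic lower bounds appear in \cite{NS12,ACKP13,PH16}. Li, Shen and Chen \cite{LSC16} recover the graph through minimal hitting sets, which is the principle behind our deletion pass. Supeesun and Fakcharoenphol \cite{SF17} give a sufficient girth condition for a different algorithm, which chooses the seeds and sees no times.

\noindent{\bf Greedy methods elsewhere:} For Markov random fields, girth conditions for greedy learning appear in \cite{NBSS10}, and greedy selection with deletion in \cite{JJR11,Bre15}. Our proof of exactness checks a condition similar in spirit to that of Tropp \cite{Tro04} for matching pursuit. The logarithm in (c) is a relative of the classical one for greedy set cover \cite{Joh74}, and our decoys, which each take a fixed share of what remains, follow the pattern of the classical bad examples. The additional constraint here is that the set system has to be generated by an epidemic with correlation decay. Greedy coverage on a different family of random instances is studied in \cite{BCS26}.

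\section{System Model}\label{sec:model}

{\bf Cascades:} Let $G=(V,E)$ be a finite directed graph without loops, with a probability, or {\em weight}, $p_{uv}>0$ on each edge $(u,v)$. We use the live-edge form of the independent cascade model \cite{KKT03}. Each node is a {\em seed} with probability $p\in(0,1)$, and each edge $(u,v)$ is {\em live} with probability $p_{uv}$, all independently. The infection time $T_v$ is the least number of edges on a live directed path from a seed to $v$, and is $\infty$ if there is no such path. We say that $v$ is {\em active} at time $T_v$. We observe the infection times in $m$ independent cascades, and $N(A)$ denotes the number of them in which an event $A$ occurs.

{\bf Correlation decay:} Let $\alpha\in(0,1)$ and $\rho:=1-\alpha$. The graph has {\em decay $\alpha$} if $\sum_u p_{uv}\le\rho$ for every $v$.\footnote{The inequality is strict in \cite{NS12}. Our graphs satisfy the strict version for every smaller $\alpha$. Our $p$ is their $p_{init}$, and we do not count a node among its own parents.} The weight of a directed path is the product of its edge weights. By induction on $r$, the directed paths with $r$ edges that end at a given node have total weight at most $\rho^r$. Hence, as in \cite{NS12},
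\begin{equation}\label{eq:decay}
\Prob[T_v=t]\le p\rho^t,\qquad \Prob[T_v<\infty]\le p/\alpha .
\end{equation}

{\bf Cycles:} Cycles, girth and trees refer to the underlying simple undirected graph, so two opposite edges do not form a cycle. We allow $g=\infty$, with $\rho^\infty=0$.

{\bf Problem description:} Fix a node $i$ with parent set $\V$, and put $d:=|\V|\ge1$ and $\pmin:=\min_{k\in\V}p_{ki}$. We are given a candidate set $\mS$ of size $D$ with $\V\subseteq\mS\subseteq V\setminus\{i\}$, and want to find $\V$. For a node $v$ and a set of nodes $W$, define the events
\[
C_v:=\{T_i<\infty,\ T_v=T_i-1\},\qquad C_{v|W}:=C_v\setminus\bigcup_{w\in W}C_w .
\]
When $C_v$ occurs, $v$ {\em explains} the infection of $i$. We call $N(C_{v|W})$ the {\em score} of $v$ given $W$. Algorithm \ref{alg:greedy} is the greedy algorithm of \cite{NS12}, with the cascades in which $i$ is a seed or is never infected discarded at the start. All our results hold for every way of breaking ties.

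\begin{algorithm}[h]
\caption{Greedy selection of the parents of $i$}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $W\leftarrow\emptyset$
\WHILE{some $v\in\mS$ has $N(C_{v|W})>0$}
\STATE add to $W$ a node $v\in\mS$ that maximizes $N(C_{v|W})$
\ENDWHILE
\STATE return $\widehat\V:=W$
\end{algorithmic}
\end{algorithm}

{\bf Unlimited data:} A statement holds {\em eventually} if, almost surely, it holds for all large $m$. Greedy is {\em consistent} at $i$ if eventually $\widehat\V=\V$. By the law of large numbers, every strict inequality between two of the finitely many probabilities $\Prob[C_{v|W}]$ eventually holds between the corresponding scores.

\section{Exact Recovery Beyond Trees}

We first give the sufficient condition that our examples will match. It involves one quantity,
\[
\gamma:=p+\rho^{\,g-2}.
\]
Its two terms correspond to the two ways in which two parents of $i$ can be active together: through separate seeds, or through a common ancestor.

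\begin{theorem}\label{thm:exact}
Let $G$ have decay $\alpha$, and suppose that $i$ lies on no cycle of length less than $g$, where $3\le g\le\infty$.

(a) If $(2d-1)\gamma<\alpha$, then greedy is consistent at $i$.

(b) If $d\gamma\le\alpha/128$, $\delta\in(0,1)$ and
\[
m\ \ge\ \frac{288}{p\,\pmin}\,\ln\frac{2D}{\delta},
\]
then $\widehat\V=\V$ with probability at least $1-\delta$.
\end{theorem}

{\bf Proof:} See Appendix \ref{app:exact}.

\medskip\noindent{\bf Remarks:}

{\em (a)} Only the cycles through $i$ matter. Nothing is assumed about out-degrees, or about the in-degrees of other nodes.

{\em (b)} The assumption $p<\alpha^2\pmin/(16ed)$ of \cite{NS12} implies $dp<\alpha/128$, because $\alpha\pmin\le\alpha\rho\le1/4$. So the case $g=\infty$ contains their theorem for trees, with a factor $d$ fewer cascades.

{\em (c)} For $\delta\le1/(4D)$ the sample bound is optimal, up to a constant, in the worst case. A graph with one edge of weight $\pmin$ and the empty graph can be coupled to give the same $m$ cascades with probability at least $(1-p\,\pmin)^m$. Any method with error at most $\delta$ on both therefore has $(1-p\,\pmin)^m\le2\delta$.

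\section{Lower Bounds}\label{sec:lower}

We now show that neither term of $\gamma$ can be improved by more than a constant factor. The idea is to give each parent $k$ a {\em twin} $j$, which is not a parent of $i$. The two have the same single parent, but $j$ catches the infection from it twice as easily as $k$. When $k$ infects $i$, the twin is active at the same time as $k$, except in a fraction of order $\alpha+p$ of the cases. When another parent infects $i$, the twin is about twice as likely as $k$ to be active by coincidence. So even rare coincidences put the twin ahead.

\begin{theorem}\label{thm:twin}
Let $d\ge2$ and $\alpha\in(0,1)$, and let $g\ge4$ be even or infinite. There is a graph with decay $\alpha$, girth $g$ and in-degrees at most $d$, which is a tree if $g=\infty$, together with a node $i$ that has $d$ parents and $2d$ candidates, such that the following holds for all integers $1\le F<d$.

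(a) Let $g<\infty$, and suppose that
\[
(d-F)\,\big(1-\rho^{(g-2)/2}\big)^{F-1}\rho^{\,g-2}>8\alpha .
\]
Then for every small enough $p$, eventually the first $F$ greedy choices are all non-parents.

(b) Let $g=\infty$ and $p\le\alpha\le1/10$, and suppose that
\[
(d-F)\,(1-p)^{F-1}\,p\ge50\alpha .
\]
Then eventually the first $F$ greedy choices are all non-parents.
\end{theorem}

\begin{proof}
{\em The graph.} Put $h:=(g-2)/2$ and $\varepsilon:=\alpha\rho/(4d^2)$. Choose an integer $L\ge1$ with $d\rho^L/\alpha\le1/8$, and with $L\ge h$ if $h$ is finite. For each $a\in\{1,\dots,d\}$ take a path $x_{a,L}\to\dots\to x_{a,1}$ whose edges have weight $\rho$. Merge these paths from position $h$ on, so that $x_{a,r}=x_r$ does not depend on $a$ when $r\ge h$. Then add the edges
\[
x_{a,1}\to j_a\ \text{ of weight }\rho,\qquad x_{a,1}\to k_a\ \text{ of weight }\rho/2,\qquad k_a\to i\ \text{ of weight }\varepsilon .
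\]
The candidates are the parents $k_a$ and the twins $j_a$. The graph has decay $\alpha$. If $h=\infty$ it is a tree. Otherwise it consists of $d$ internally disjoint paths with $h+1$ edges from $x_h$ to $i$, with trees attached, so its girth is $2h+2=g$.

Let $W$ be a set of $n\le F-1$ twins, and fix $a$ with $j_a\notin W$. It suffices to prove that $\Prob[C_{j_a|W}]>\Prob[C_{k_c|W}]$ for every $c$. For a candidate $v$ define
\[
S_t(v):=\sum_{b=1}^d\Prob\big[T_v=T_{k_b}=t,\ T_w\ne t\text{ for all }w\in W\big],\qquad S(v):=\sum_{t=0}^L S_t(v).
\]
No candidate is active after time $L$. The times of the candidates do not depend on the edges into $i$, or on whether $i$ is a seed. We first compare the sums $S(v)$.

{\em Time zero.} The seeds are independent, so $S_0(j_a)=(1-p)^ndp^2$ and $S_0(k_c)=(1-p)^n(p+(d-1)p^2)$. Hence $S_0(j_a)-S_0(k_c)\ge-p$.

{\em Times $1\le t\le L$.} Put $\lambda:=\rho(1-p)$. For $t<h$, let $\Omega_t$ be the sure event and let $z_t:=p\lambda^t$. For $t\ge h$, let $\Omega_t:=\{T_{x_h}=t-h\}$, which has probability $p\lambda^{t-h}$, and let $z_t:=\lambda^h$. In both cases $\Prob[\Omega_t]z_t=p\lambda^t$ and $z_t\le\lambda$.

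A candidate can be active at time $t$ only on $\Omega_t$. Given $\Omega_t$, the activity at time $t$ of the $d$ pairs $(j_b,k_b)$ is determined by disjoint sets of independent variables. Within a pair, $j_b$ is active with probability $z_t$, $k_b$ with probability $z_t/2$, and both with probability $\lambda z_t/2$.

Condition on $\Omega_t$ and on no node of $W$ being active at time $t$. This event has probability $\Prob[\Omega_t](1-z_t)^n$. The pairs remain independent, and $k_b$ is now active with probability
\[
y_b=\frac{z_t}2\quad\text{if }j_b\notin W,\qquad\qquad y_b=\frac{z_t(1-\lambda)}{2(1-z_t)}\le\frac{z_t}2\quad\text{if }j_b\in W.
\]
Therefore
\begin{align*}
S_t(j_a)&=\Prob[\Omega_t](1-z_t)^n\Big(\frac{\lambda z_t}2+z_t\sum_{b\ne a}y_b\Big),\\
S_t(k_c)&=\Prob[\Omega_t](1-z_t)^n\,y_c\Big(1+\sum_{b\ne c}y_b\Big).
\end{align*}
For $c\ne a$, the difference $S_t(k_a)-S_t(k_c)$ is a positive multiple of $y_a-y_c\ge0$. So for every $c$,
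\begin{align*}
S_t(j_a)-S_t(k_c)&\ge\Prob[\Omega_t](1-z_t)^n\Big(-\frac{(1-\lambda)z_t}2+\frac{(d-n-1)z_t^2}4\Big)\\
&\ge-\frac{p(1-\lambda)\lambda^t}2+\frac{p}{4}(d-F)(1-z)^{F-1}\lambda^tz_t,
\end{align*}
where $z:=\max(p,\lambda^h)$.

{\em Summing over time.} Define $z_t$ by the same formulas for all $t\ge1$, and let
\[
\Lambda:=\sum_{t\ge1}\lambda^tz_t=p\sum_{1\le t<h}\lambda^{2t}+\frac{\lambda^{2h}}{1-\lambda}.
\]
We claim that
\begin{equation}\label{eq:star}
(d-F)(1-z)^{F-1}\Lambda\ge8 .
\end{equation}
In case (a), $z\to\rho^h$ and $\Lambda\to\rho^{2h}/\alpha$ as $p\to0$, so \eqref{eq:star} holds for small $p$. In case (b), $z=p$, $\lambda\ge0.81$ and $1-\lambda^2\le2(\alpha+p)\le4\alpha$. Thus $\Lambda=p\lambda^2/(1-\lambda^2)\ge0.16\,p/\alpha$, and \eqref{eq:star} holds again. The terms of $\Lambda$ with $t>L$ sum to at most $\rho^L/\alpha\le 1/(8d)$. Hence
\[
S(j_a)-S(k_c)\ \ge\ -p-\frac p2+2p-\frac p{32}\ \ge\ \frac{3p}8 .
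\]

{\em The scores.} If $i$ is not a seed and $(k_b,i)$ is the only live edge into $i$, then $T_i=T_{k_b}+1$. So
\[
\Prob[C_{v|W}]=(1-p)\big(\varepsilon(1-\varepsilon)^{d-1}S(v)+e_v\big),
\]
where $e_v$ accounts for two or more live edges into $i$. By \eqref{eq:decay}, $0\le e_v\le\binom d2\varepsilon^2p/\alpha\le\varepsilon p/8$. Since $(1-\varepsilon)^{d-1}\ge1/2$, we obtain
\begin{equation}\label{eq:margin}
\Prob[C_{j_a|W}]-\Prob[C_{k_c|W}]\ \ge\ \frac{(1-p)\,\varepsilon p}{16}\ >\ 0 .
\end{equation}
\end{proof}

\noindent{\bf Remarks:}

{\em (a)} For $F=1$ the two conditions read $(d-1)\rho^{g-2}>8\alpha$ and $(d-1)p\ge50\alpha$. A twin then beats every parent, so the first choice is also wrong for every larger candidate set.

{\em (b)} The graph does not depend on $p$. So in case (a), no smallness assumption on $p$ can rescue greedy.

{\em (c)} For small $\alpha$ the transition is abrupt. Let $\rho^{g-2}=K\alpha/d$, and let $p$ be small. If $K\le1/2$, greedy is consistent. If $K>16$ and $Kd\alpha\le1/4$, case (a) applies with $F=\lfloor(1-16/K)d\rfloor$, provided this is positive. For large $K$ and $d$, nearly all of the first $d$ choices are then wrong.

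\medskip
We now derive two corollaries. Let $g^*(d,\alpha)$ be the least integer $g\ge3$ with the following property: in every graph with decay $\alpha$, at every node that has at most $d$ parents and lies on no cycle shorter than $g$, greedy is consistent for all candidate sets and all small enough $p$.

\begin{corollary}\label{cor:girth}
For all $d\ge2$ and $\alpha\in(0,1)$,
\[
1+\frac{\ln\big((d-1)/(8\alpha)\big)}{\ln(1/\rho)}\ \le\ g^*(d,\alpha)\ \le\ 3+\frac{\ln(2d/\alpha)}{\ln(1/\rho)} .
\]
\end{corollary}

\begin{proof}
The integer part $g$ of the right side satisfies $2d\rho^{g-2}<\alpha$, so Theorem \ref{thm:exact}(a) applies for small $p$. Now write the left side as $1+x$. If $x\le2$, the lower bound is trivial. Otherwise the largest even $g<x+2$ satisfies $g\ge\max(4,x)$ and $(d-1)\rho^{g-2}>8\alpha$. Theorem \ref{thm:twin}(a) with $F=1$ gives $g^*\ge g+1$.
\end{proof}

The second corollary concerns random regular graphs, one of the models named in \cite{NS12}.

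\begin{corollary}\label{cor:regular}
Fix $\Delta\ge3$. Let $G$ be a uniformly random $\Delta$-regular graph, with every edge present in both directions, and let $|V|\to\infty$.

(a) Fix $\alpha$. There is a set of nodes of bounded expected size such that Theorem \ref{thm:exact}(b) applies at every other node, for all weights with decay $\alpha$ and all $p\le\alpha/(256\Delta)$.

(b) There are $w_0,p_0>0$, depending only on $\Delta$, such that with probability at least $0.99-o(1)$ the following holds. For some weights that have decay $1/20$ and are all at least $w_0$, there is a node $i$ at which greedy with $\mS=V\setminus\{i\}$ is inconsistent for every $p\le p_0$.
\end{corollary}

\begin{proof}
We use two standard facts \cite{Bol80,Wor99}. For fixed $r\ge3$, the number of $r$-cycles has bounded expectation and is asymptotically Poisson with mean $(\Delta-1)^r/(2r)$. A fixed graph with more edges than nodes appears as a subgraph with probability $o(1)$.

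For (a), fix $g$ with $\rho^{g-2}\le\alpha/(256\Delta)$, and take the set of nodes on cycles shorter than $g$.

For (b), let $G_0$ be the graph of Theorem \ref{thm:twin} with $d=2$, $g=6$ and decay $1/12$. Case (a) of that theorem applies with $F=1$, since $(11/12)^4>8/12$. The graph $G_0$ is a $6$-cycle with paths attached at three distinct nodes, and $i$ has degree two in it. With probability at least $1-e^{-64/12}-o(1)\ge 0.99-o(1)$, the graph $G$ has a $6$-cycle whose $(L+1)$-neighborhood contains no other cycle. It then contains an induced copy of $G_0$.

Give the directed edges of this copy their weights from $G_0$. Give all other directed edges, which we call {\em weak}, a weight $w_0\le1/(30\Delta)$. The result has decay $1/20$. Let $U$ consist of the nodes of the copy and the other neighbors of $i$.

First delete the weak edges. Each neighbor $l$ of $i$ outside the copy is then isolated, so $\Prob[C_l]\le p^2$. Together with \eqref{eq:margin}, this shows that for small $p$, $\Prob[C_{j_1}]$ exceeds $\Prob[C_l]$ by at least $\varepsilon p/32$ for every neighbor $l$ of $i$.

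Restoring the weak edges changes a time in $U$ only if some live path from a seed ends with a weak edge into $U$. This has probability at most $\Delta|U|w_0\cdot20p$, which is less than $\varepsilon p/64$ for small $w_0$. So $j_1$ still beats every parent of $i$ in the first step.
\end{proof}

\section{General Graphs: The Number of False Parents}\label{sec:general}

We now drop all assumptions on cycles. The errors of greedy remain bounded, because each parent is itself a seed in a fraction $\Omega(\alpha)$ of the cascades in which it infects $i$. Other nodes explain those cascades only by chance.

\begin{theorem}\label{thm:upper}
Let $G$ be any graph with decay $\alpha$, let $d\ge2$, and put $M:=\lfloor d\ln(8e/\alpha)\rfloor+1$. Suppose that $\delta\in(0,1)$,
\[
p\le\frac1{4M}\qquad\text{and}\qquad m\ge\frac{32M}{p\,\pmin}\,\ln\frac{2D}\delta .
\]
Then with probability at least $1-\delta$ we have $\V\subseteq\widehat\V$,
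\[
|\widehat\V\setminus\V|\le\frac{\ln(8/\alpha)}{\ln\frac d{d-1}},\qquad\text{and}\qquad
\V=\big\{v\in\widehat\V:\ N(C_{v|\widehat\V\setminus\{v\}})>0\big\}.
\]
\end{theorem}

{\bf Proof:} See Appendix \ref{app:upper}.

\medskip
The last identity says that deleting the redundant nodes repairs the output. The next theorem shows that, before this deletion, the bound is asymptotically attained.

\begin{theorem}\label{thm:many}
Let $d\ge2$, let $g\ge4$ be even, and let $\alpha\le1/60$ be such that
\[
F_0:=\frac{\ln(1/\alpha)-2\ln\ln(1/\alpha)-\ln g-7}{\ln\frac d{d-1}}>0 .
\]
There is a graph with decay $\alpha$, girth $g$ and in-degrees at most $d$, and a node $i$ with $d$ parents, such that the following holds for $\mS=V\setminus\{i\}$ and every small enough $p$. Eventually, greedy chooses at least $F_0$ non-parents before it chooses any parent.
\end{theorem}

\begin{proof}
Put $h:=(g-2)/2$. For a parameter $\eta\in(0,1/4]$ let
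\[
a:=\frac{1+\eta}d,\qquad b:=\frac\eta{4d},\qquad q:=\frac\rho d,\qquad H:=\lfloor d/2\rfloor .
\]
We show that greedy can be made to start with $F\ge1$ non-parents whenever
\begin{equation}\label{eq:decoy}
(1-a)^{F-1}>\frac{48h\alpha}{\eta^2}.
\end{equation}

{\em The graph.} Choose $L$ with $\rho^{L+1}\le1/2$, so that $\chi:=\sum_{r=0}^L\rho^r\ge1/(2\alpha)$. Take $H$ {\em hubs}, each of which is the last node of its own path of $L$ edges of weight $\rho$. Take $d$ parents, each with an edge of weight $q$ to $i$, and $F$ {\em decoys}, which have no children. Join every hub to every parent and every decoy by a separate directed {\em connecting path} with $h$ edges. All edges of a connecting path but the last have weight $\rho$. The last is chosen so that the path has weight $a$ if it ends at a decoy, and $b$ if it ends at a parent.

By \eqref{eq:decoy}, $\rho^h\ge1-h\alpha\ge3/4$. The weight entering a parent or decoy is at most $Ha/\rho^{h-1}\le(5/8)/\rho^{h-1}\le\rho$, so the graph has decay $\alpha$. A cycle through $i$ uses at least two connecting paths, and any other cycle uses at least four. So the girth is $2h+2=g$.

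{\em The scores.} The graph is finite and does not depend on $p$. As $p\to0$ we therefore have $\Prob[C_{v|W}]=p\,s_W(v)+O(p^2)$, where
\[
s_W(v):=\sum_{u\in V}\Prob[C_{v|W}\mid u\text{ is the only seed}].
\]
It suffices to prove strict inequalities between these limiting scores. The nodes can be put in levels so that each edge descends by one level, with $i$ on level $0$ and exactly the parents and decoys on level $1$. With a single seed, only nodes on level $1$ can explain the infection of $i$. So all other nodes have $s_W(v)=0$.

Let $W$ be a set of $n\le F-1$ decoys, let $j\notin W$ be a decoy, and let $k$ be a parent. A single seed can infect both $j$ and $i$ only through a hub. Hence
\begin{equation}\label{eq:sj}
s_W(j)=H\chi(1-a)^n\,a\,\big(1-(1-bq)^d\big).
\end{equation}
We have $1-(1-bq)^d\ge dbq(1-dbq/2)\ge dbq(1-\eta/16)$, and $(1+\eta)(1-\eta/16)\ge1+3\eta/4$. So
\[
s_W(j)\ge H\chi(1-a)^n\,bq\,(1+3\eta/4).
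\]
For the parent $k$, the seeds at $k$ and in the interiors of its connecting paths contribute at most $hq$ in total. All other seeds must act through a hub. Given that a hub is infected, both $k$ and $i$ are infected with probability at most $b(q+dbq)$. So
\[
s_W(k)\le hq+H\chi(1-a)^n\,bq\,(1+\eta/4).
\]
Since $H\ge d/3$, we have $H\chi b\ge\eta/(24\alpha)$. By \eqref{eq:decoy},
\[
s_W(j)-s_W(k)\ge q\Big(\frac{\eta^2(1-a)^n}{48\alpha}-h\Big)>0 .
\]
Thus for small $p$, eventually the first $F$ choices are the decoys.

{\em The parameters.} Take $\eta:=1/\ln(1/\alpha)\le1/4$ and $X:=\ln(\eta^2/(48h\alpha))$. Since $48h\le24g$ and $\ln24<4$, the number $X-3$ exceeds the numerator of $F_0$. In particular $X>0$. The integer $F:=\lceil X/\ln\frac1{1-a}\rceil$ satisfies \eqref{eq:decoy}. From $1-a=(1-\frac1d)(1-\frac\eta{d-1})$ and $\ln\frac d{d-1}\ge\frac1d$ we get
\[
\ln\frac1{1-a}\le\ln\frac d{d-1}+\frac{4\eta}{3(d-1)}\le(1+3\eta)\ln\frac d{d-1}.
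\]
Finally $\eta X\le1$, so $X/(1+3\eta)\ge X-3$. Hence $F\ge F_0$.
\end{proof}

\noindent{\bf Remark:} For fixed $g$, the ratio of the bounds in Theorems \ref{thm:upper} and \ref{thm:many} tends to $1$ as $\alpha\to0$, uniformly in $d$. Once $F_0\ge d$, the variant of greedy that knows $d$ and stops after $d$ steps finds no parent at all.

\subsection{NetInf}

\textsc{NetInf} \cite{GLK10} builds a graph one edge at a time, each time maximizing the gain in an approximate log-likelihood. Suppose that its incubation time is set to the true value, one step, and that each seed is treated as a root. The gain of an edge $(u,v)$ is then a fixed positive multiple of the number of infections of $v$ that are explained by $u$ and by no parent already chosen for $v$. So the algorithm repeatedly adds an edge of largest score, over all target nodes. We call this rule {\em one-step \textsc{NetInf}}.

\begin{theorem}\label{thm:netinf}
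For every even $g\ge4$ and every $\xi\in(0,1)$ there is a graph $G=(V,E)$ with decay $1/(3000g)$, girth at least $g$ and in-degrees at most two, such that the following holds for every small enough $p$. Eventually, at most $\xi|E|$ of the first $|E|$ edges chosen by one-step \textsc{NetInf} belong to $E$.
\end{theorem}

\begin{proof}
We modify the last construction, with $d=2$, $\eta=1/4$ and $F=3$. There is one hub, $a=5/8$ and $b=1/32$. Condition \eqref{eq:decoy} holds because $768h\alpha<0.128<(3/8)^2$.

Let $\Gamma$ be an undirected graph of girth at least $g$, with $\nu$ nodes and $e$ edges. In place of the two parents use the $\nu$ nodes of $\Gamma$, each with its own connecting path of weight $b$ from the hub. In place of $i$ use one {\em target} for each edge of $\Gamma$, with edges of weight $q$ from the two endpoints. A cycle through the hub has length at least $2h+2=g$, and every other cycle is a subdivided cycle of $\Gamma$.

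We have $|E|=2e+e_0$, where $e_0=L+h(\nu+3)$ counts the edges that do not enter a target. Regular graphs of girth at least $g$ exist for every degree \cite{ES63}, so we can choose $\Gamma$ with $e_0\le\xi e$. Then $|E|\le3e$.

Consider a target for which exactly $n\le2$ parents have been chosen, all of them decoys. Each remaining decoy has the limiting score $s_n$ given by \eqref{eq:sj}, and $s_0>s_1>s_2$. By the last proof, the two true parents have smaller limiting scores. The other nodes of $\Gamma$ have limiting score $s_nb/a<s_n$, and all further nodes have limiting score zero. So for small $p$, eventually, the first three edges chosen into any target come from decoys.

Scores can only fall as edges are chosen. So once a target has all three decoys, every further edge into it has limiting score below $s_2$, while a target with fewer decoys offers an edge of limiting score at least $s_2$. No target therefore receives a fourth edge until all $e$ targets have three. As $|E|\le3e$, none of the first $|E|$ choices is a true edge into a target. Hence at most $e_0\le\xi|E|$ of them are true.
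\end{proof}

\noindent{\bf Remark:} The true graph explains every infection of a non-seed, so it maximizes the objective of \textsc{NetInf} among graphs with $|E|$ edges. The greedy search nevertheless misses almost all of it.

\section{Summary and Discussion}

The tree guarantee of \cite{NS12} extends to graphs with cycles as long as $d\,(p+(1-\alpha)^{g-2})$ is at most a small constant times $\alpha$. In the ranges covered by Theorem \ref{thm:twin}, it fails once either term is a large constant times $\alpha$. For small $p$, what remains true on all graphs is that greedy finds a superset of the parents, and its worst-case excess is asymptotic to $\ln(1/\alpha)/\ln\frac d{d-1}$ as $\alpha\to0$. We leave two questions open.

{\bf The constant:} For small $p$, greedy is always consistent if $(2d-1)\rho^{g-2}<\alpha$, and for even $g$ it can fail if $(d-1)\rho^{g-2}>8\alpha$. We have not located the exact boundary between these conditions.

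{\bf Symmetric weights:} Our examples use edges that are much stronger in one direction than in the other. If $p_{uv}=p_{vu}$, then correlation decay also bounds the outgoing weights, and the critical girth may be smaller.

\begin{thebibliography}{99}

\bibitem{ACKP13} B.~Abrahao, F.~Chierichetti, R.~Kleinberg, and A.~Panconesi. Trace complexity of network inference. In {\em Proc. KDD}, 2013.

\bibitem{BCS26} E.~Balkanski, J.~Chatzitheodorou, and F.~Sentenac. On the average-case performance of greedy for maximum coverage. arXiv:2604.24884, 2026.

\bibitem{Bol80} B.~Bollob\'as. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. {\em European Journal of Combinatorics}, 1:311--316, 1980.

\bibitem{Bre15} G.~Bresler. Efficiently learning Ising models on arbitrary graphs. In {\em Proc. STOC}, 2015.

\bibitem{DGSS14} H.~Daneshmand, M.~Gomez-Rodriguez, L.~Song, and B.~Sch\"olkopf. Estimating diffusion network structures: recovery conditions, sample complexity \& soft-thresholding algorithm. In {\em Proc. ICML}, 2014.

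\bibitem{ES63} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. {\em Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12:251--257, 1963.

\bibitem{GLK10} M.~Gomez-Rodriguez, J.~Leskovec, and A.~Krause. Inferring networks of diffusion and influence. In {\em Proc. KDD}, 2010. Full version arXiv:1006.0234.

\bibitem{Har60} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. {\em Proc. Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem{JJR11} A.~Jalali, C.~C. Johnson, and P.~Ravikumar. On learning discrete graphical models using greedy methods. In {\em Proc. NIPS}, 2011.

\bibitem{Joh74} D.~S. Johnson. Approximation algorithms for combinatorial problems. {\em Journal of Computer and System Sciences}, 9:256--278, 1974.

\bibitem{KKT03} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In {\em Proc. KDD}, 2003.

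\bibitem{LSC16} Z.~Li, H.~Shen, and K.~Chen. Learning network graph of SIR epidemic cascades using minimal hitting set based approach. In {\em Proc. ICCCN}, 2016.

\bibitem{NBSS10} P.~Netrapalli, S.~Banerjee, S.~Sanghavi, and S.~Shakkottai. Greedy learning of Markov network structure. In {\em Proc. Allerton Conference}, 2010.

\bibitem{NS12} P.~Netrapalli and S.~Sanghavi. Finding the graph of epidemic cascades. arXiv:1202.1779, 2012.

\bibitem{PH16} K.~Park and J.~Honorio. Information-theoretic lower bounds for recovery of diffusion network structures. arXiv:1601.07932, 2016.

\bibitem{PH15} J.~Pouget-Abadie and T.~Horel. Inferring graphs from cascades: a sparse recovery framework. In {\em Proc. ICML}, 2015.

\bibitem{SF17} A.~Supeesun and J.~Fakcharoenphol. Learning network structures from contagion. arXiv:1705.10051, 2017.

\bibitem{Tro04} J.~A. Tropp. Greed is good: algorithmic results for sparse approximation. {\em IEEE Transactions on Information Theory}, 50:2231--2242, 2004.

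\bibitem{Wor99} N.~C. Wormald. Models of random regular graphs. In {\em Surveys in Combinatorics}, pages 239--298. Cambridge University Press, 1999.

\bibitem{ZCSZ21} Z.~Zhang, W.~Chen, X.~Sun, and J.~Zhang. Network inference and influence maximization from samples. arXiv:2106.03403, 2021.

\end{thebibliography}

\appendix

\section{Exact Recovery}\label{app:exact}

\noindent{\bf Roadmap to the proof:}

{\bf (a)} We assign each infection of $i$ to one transmission path, and hence to one parent. Lemma \ref{lem:depth} shows that the length of this path has a geometric tail, even after conditioning on the parent.

{\bf (b)} Lemma \ref{lem:coincidence} bounds the fraction of the infections assigned to a parent $k$ that another node $v$ explains. The bound is $\gamma$ plus a term $\beta_{vk}$ that comes from nearby common ancestors.

{\bf (c)} A single $\beta_{vk}$ may be close to $1$. Lemma \ref{lem:kraft} shows that their sum over all parents is still at most $1-\alpha$, and that only one of them can be large.

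{\bf (d)} We reduce the success of greedy to $O(D^2)$ comparisons between events whose probabilities differ by a constant factor.

\medskip
We use two standard tools. Harris's inequality \cite{Har60} states that, for independent binary variables, an increasing event $B$ and a decreasing event $B'$ satisfy $\Prob[B\cap B']\le\Prob[B]\,\Prob[B']$. Here the variables are the seed and live-edge indicators. The Chernoff bounds state that, for $0<\kappa\le1$,
\begin{equation}\label{eq:chernoff}
\begin{aligned}
\Prob[N(A)\le(1-\kappa)m\mu]&\le e^{-\kappa^2m\mu/2}&&\text{if }\Prob[A]\ge\mu,\\
\Prob[N(A)\ge(1+\kappa)m\mu]&\le e^{-\kappa^2m\mu/3}&&\text{if }\Prob[A]\le\mu .
\end{aligned}
\end{equation}

\subsection{Assigning infections to parents}\label{app:routes}

This subsection makes no assumption on cycles. A {\em route of depth $t\ge0$} is a sequence $\pi=(\pi_0,\dots,\pi_t)$ of distinct nodes other than $i$ such that $\pi_t\to\dots\to\pi_0\to i$ is a directed path. The {\em edges of $\pi$} are the $t+1$ edges of this path. The route is {\em open} if these edges are live and $\pi_t$ is a seed.

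Fix an order on $V$. Order the routes first by depth and then lexicographically, starting from $\pi_0$. Let $\cE_\pi$ be the event that $i$ is not a seed and $\pi$ is the first open route. These events partition $\{1\le T_i<\infty\}$. On $\cE_\pi$ the route is a shortest live path from the seeds to $i$, so $T_i=t+1$ and $T_{\pi_r}=t-r$. For $k\in\V$ put
\[
A_k:=\bigcup_{\pi:\,\pi_0=k}\cE_\pi,\qquad\mu_k:=\Prob[A_k]>0 .
\]
Then $A_k\subseteq C_k$, and the events $A_k$ also partition $\{1\le T_i<\infty\}$.

Given that $\pi$ is open, $\cE_\pi$ is a decreasing event in the remaining variables. So Harris's inequality gives
\begin{equation}\label{eq:harris}
\Prob[B\cap\cE_\pi]\le\Prob[B]\,\Prob[\cE_\pi]
\end{equation}
for every increasing event $B$ that depends neither on the edges of $\pi$ nor on whether $\pi_t$ is a seed.

\begin{lemma}\label{lem:depth}
For every $k\in\V$ and every integer $r\ge0$, we have $\Prob[A_k,\ T_i\ge r+1]\le\rho^r\mu_k$.
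\end{lemma}

\begin{proof}
It suffices to show that
\begin{equation}\label{eq:ratio}
\Prob[A_k,\ T_i=t+2]\le\rho\,\Prob[A_k,\ T_i=t+1]\qquad\text{for all }t\ge0,
\end{equation}
since we can then iterate $r$ times and sum over $t$.

Fix a route $\pi$ of depth $t$ with $\pi_0=k$, and put $v:=\pi_t$. Let $\cE'_\pi$ be the event that $\cE_\pi$ holds after $v$ is made a seed. Then $\Prob[\cE_\pi]=p\,\Prob[\cE'_\pi]$. The event $\cE'_\pi$ requires the edges of $\pi$ to be live, and given this it is decreasing.

Suppose that $\cE_{(\pi,s)}$ holds, where $(\pi,s)$ is a route that extends $\pi$ by one node $s$. We claim that $\cE'_\pi$ holds. Making $v$ a seed opens $\pi$. Suppose that an earlier route $\sigma$ is then open as well. It was not open before, so its last entry is $v$. If $s$ lies on $\sigma$, then the part of $\sigma$ up to $s$ was open before, and has depth less than $t$. Otherwise $(\sigma,s)$ was open before, and precedes $(\pi,s)$. Both cases contradict $\cE_{(\pi,s)}$, which proves the claim.

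Let $B$ be the event that some parent of $v$ is a seed and has a live edge to $v$. It is increasing, does not depend on the edges of $\pi$, and has probability at most $p\rho$. The events $\cE_{(\pi,s)}$ are disjoint subsets of $\cE'_\pi\cap B$. By Harris's inequality,
\[
\sum_s\Prob[\cE_{(\pi,s)}]\le\Prob[\cE'_\pi\cap B]\le p\rho\,\Prob[\cE'_\pi]=\rho\,\Prob[\cE_\pi].
\]
Summing over $\pi$ gives \eqref{eq:ratio}.
\end{proof}

\subsection{Coincidences}

Now assume that $i$ lies on no cycle shorter than $g$, and put $h:=\lceil(g-2)/2\rceil$. Let $G-i$ be the graph with $i$ deleted. A path in $G-i$ between two parents closes a cycle through $i$. Hence
\begin{equation}\label{eq:walk}
\text{every undirected walk in $G-i$ between two distinct parents has at least $g-2$ edges.}
\end{equation}

Let $k\in\V$ and $v\notin\{i,k\}$. A {\em $k$-link of $v$} is a directed path in $G-i$ that ends at $v$, has $r<h$ edges, and starts at a node that also has a directed path to $k$ in $G-i$ with exactly $r$ edges. Note that $r\ge1$ and $2r<g-2$. A $k$-link is {\em minimal} if no proper final segment of it is a $k$-link. Let $\beta_{vk}$ be the total weight of the minimal $k$-links of $v$. By \eqref{eq:walk}, $\beta_{vk}=0$ when $v$ is a parent.

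\begin{lemma}\label{lem:coincidence}
For $k\in\V$ and $v\notin\{i,k\}$, we have $\Prob[C_v\cap A_k]\le(\beta_{vk}+\gamma)\,\mu_k$.
\end{lemma}

\begin{proof}
Fix a route $\pi$ of depth $t$ with $\pi_0=k$. On $\cE_\pi\cap C_v$ we have $T_v=t$. So there is a live path $v_t\to\dots\to v_0=v$ from a seed, with $T_{v_r}=t-r$. Comparing infection times shows that this path avoids $i$, and that it can meet $\pi$ only where $v_r=\pi_r$.

If it meets $\pi$, take the least such $r$, which is at least $1$. The segment from $v_r$ to $v$ then uses no edge of $\pi$. If $r<h$, this segment is a $k$-link of $v$, and so it has a minimal $k$-link as a final segment. Thus one of the following events occurs.
\begin{itemize}
\item There is a live path with $t$ edges from a seed to $v$ that avoids $i$ and the nodes of $\pi$. This has probability at most $p\rho^t\le p$.
\item Some minimal $k$-link of $v$ that uses no edge of $\pi$ is live. This has probability at most $\beta_{vk}$.
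\item We have $t\ge h$, and some path with $h$ edges that ends at $v$ and uses no edge of $\pi$ is live. This has probability at most $\rho^h$, and is impossible if $t<h$.
\end{itemize}
Inequality \eqref{eq:harris} applies to each of the three events. Summing over $\pi$ and using Lemma \ref{lem:depth}, we get
\[
\Prob[C_v\cap A_k]\le(p+\beta_{vk})\mu_k+\rho^h\,\Prob[A_k,\ T_i\ge h+1]\le(p+\beta_{vk}+\rho^{2h})\mu_k .
\]
Since $2h\ge g-2$, the lemma follows. If $g=\infty$, the third event does not arise.
\end{proof}

\begin{lemma}\label{lem:kraft}
Let $j\notin\V\cup\{i\}$. Then $\sum_{k\in\V}\beta_{jk}\le\rho$. Moreover there is a parent $k^*=k^*(j)$ such that
\[
\sum_{k\ne k^*}\beta_{jk}\le\rho^{(g-2)/4}\,(1-\beta_{jk^*}).
\]
\end{lemma}

\begin{proof}
Suppose that a $k$-link of $j$ with $r$ edges has a final segment, possibly all of it, that is an $l$-link with $l\ne k$. Its first node then has walks with $r$ edges to both $k$ and $l$ in $G-i$. As $2r<g-2$, this contradicts \eqref{eq:walk}. So the minimal links of $j$, taken over all parents, are distinct paths, and none is a final segment of another.

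We now argue as in Kraft's inequality. Run a random walk backwards from $j$. From a node $y$ it moves to a parent $x$ of $y$ with probability $p_{xy}/\rho$, and otherwise it stops. It begins by retracing a given path $\sigma$, of weight $w(\sigma)$ and with $|\sigma|$ edges, with probability $w(\sigma)\rho^{-|\sigma|}$. These events are disjoint for different minimal links, so
\begin{equation}\label{eq:kraft}
\sum_{\sigma\text{ a minimal link of }j}w(\sigma)\rho^{-|\sigma|}\le1 .
\end{equation}
Since $|\sigma|\ge1$, the first claim follows.

A $k$-link with $r$ edges gives an undirected walk with $2r$ edges from $j$ to $k$ in $G-i$. By \eqref{eq:walk}, all links of $j$ with fewer than $(g-2)/4$ edges therefore belong to one parent. Call it $k^*$, choosing it arbitrarily if there are no such links. If $g=\infty$, the other parents have no links at all. Otherwise \eqref{eq:kraft} gives $\beta_{jk^*}+\rho^{-(g-2)/4}\sum_{k\ne k^*}\beta_{jk}\le1$.
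\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

For $k\in\V$ let $A_k^\circ:=A_k\setminus\bigcup_{l\in\V\setminus\{k\}}C_l$. By Lemma \ref{lem:coincidence},
\begin{equation}\label{eq:sole}
\Prob[A_k^\circ]\ge(1-(d-1)\gamma)\,\mu_k .
\end{equation}
Suppose that the current set $W$ is a proper subset of $\V$, and put $K:=\V\setminus W$. Since $A_l\subseteq C_l$ for every parent $l$, we have
\begin{equation}\label{eq:incl}
A_k^\circ\subseteq C_{k|W}\quad\text{for }k\in K,\qquad\qquad C_{j|W}\subseteq C_j\cap\bigcup_{l\in K}A_l\quad\text{for }j\in\mS\setminus\V .
\end{equation}
It suffices to show that, for every such $W$, some parent has positive score and every non-parent has a smaller score than some parent. Greedy then adds parents until $W=\V$, at which point all scores are zero.

\medskip\noindent{\em Part (a).} Let $k\in K$ maximize $\mu_k$. For $j\in\mS\setminus\V$, Lemmas \ref{lem:coincidence} and \ref{lem:kraft} give
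\[
\Prob[C_{j|W}]\le\sum_{l\in K}(\beta_{jl}+\gamma)\mu_l\le(\rho+d\gamma)\mu_k .
\]
Since $(2d-1)\gamma<\alpha$, the right side is strictly less than $(1-(d-1)\gamma)\mu_k\le\Prob[C_{k|W}]$. In particular the last probability is positive. This proves (a).

\medskip\noindent{\em Part (b).} We list pairs of events $(X,Y)$, not depending on $W$, such that
\begin{equation}\label{eq:pairs}
\Prob[X]\ge\frac{p\,\pmin}2\qquad\text{and}\qquad\Prob[Y]\le\frac23\,\Prob[X].
\end{equation}
Each $X$ will be $A_k^\circ$ or $A_k^\circ\setminus C_j$, for a parent $k$ and a non-parent $j$. Such an event occurs if $k$ is a seed, $(k,i)$ is live, and none of $i$, $j$ and the other parents is a seed. So $\Prob[X]\ge p\,\pmin(1-p)^{d+1}\ge p\,\pmin/2$, and only the second inequality needs checking. The list begins with the pairs $(A_k^\circ,\emptyset)$ for $k\in\V$.

Fix $j\in\mS\setminus\V$ and $k\in\V$. Write $k^*=k^*(j)$ and $\zeta:=1-\beta_{jk^*}\ge\alpha$, so that $d\gamma\le\zeta/128$. If $d\ge2$, then $\rho^{g-2}\le1/256$, and Lemma \ref{lem:kraft} gives
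\[
\sum_{l\ne k^*}\beta_{jl}\le\zeta/4 .
\]
This is also true for $d=1$. Let $K_{jk}$ be the set $\{l\in\V:\mu_l\le\mu_k\}$, with $k^*$ removed if $\mu_{k^*}>\mu_k/2$. Put $Y_{jk}:=C_j\cap\bigcup_{l\in K_{jk}}A_l$. By Lemma \ref{lem:coincidence} and \eqref{eq:sole},
\[
\Prob[Y_{jk}]\le\Big(\frac{1-\zeta}2+\frac\zeta4+d\gamma\Big)\mu_k\le\frac{65}{128}\,\mu_k,\qquad\Prob[A_k^\circ]\ge\frac{127}{128}\,\mu_k .
\]
We add the pair $(A_k^\circ,Y_{jk})$ to the list. If $\mu_{k^*}>\mu_k/2$, then $k^*\notin K_{jk}$, and we also have
\[
\Prob[Y_{jk}]\le\Big(\frac\zeta4+d\gamma\Big)\mu_k\le\frac{66}{256}\,\zeta\mu_k,\qquad
\Prob[A_{k^*}^\circ\setminus C_j]\ge(\zeta-d\gamma)\mu_{k^*}\ge\frac{127}{256}\,\zeta\mu_k .
\]
In that case we add the pair $(A_{k^*}^\circ\setminus C_j,\,Y_{jk})$ as well.

The list has at most $2D^2$ pairs, and all satisfy \eqref{eq:pairs}. For each pair, \eqref{eq:chernoff} gives $N(X)>\frac56m\Prob[X]>N(Y)$ except with probability $2e^{-m\Prob[X]/72}$. So $N(X)>N(Y)$ holds for all pairs, except with probability $4D^2e^{-mp\,\pmin/144}\le\delta$. Assume that it does.

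Let $W$ be a proper subset of $\V$, and let $k\in K$ maximize $\mu_k$. The score of $k$ is at least $N(A_k^\circ)>0$. Let $j\in\mS\setminus\V$. If $K\subseteq K_{jk}$, then \eqref{eq:incl} gives
\[
N(C_{j|W})\le N(Y_{jk})<N(A_k^\circ)\le N(C_{k|W}).
\]
Otherwise $k^*\in K$, $\mu_{k^*}>\mu_k/2$ and $K\setminus\{k^*\}\subseteq K_{jk}$. Then $C_{j|W}\setminus C_{k^*}\subseteq Y_{jk}$ and $A_{k^*}^\circ\setminus C_j\subseteq C_{k^*|W}\setminus C_j$. The cascades explained by both $j$ and $k^*$ cancel in the difference of their scores, so
\[
N(C_{k^*|W})-N(C_{j|W})\ge N(A_{k^*}^\circ\setminus C_j)-N(Y_{jk})>0 .
\]
In both cases a parent beats $j$. \hfill$\blacksquare$

\section{General Graphs}\label{app:upper}

\subsection{Proof of Theorem \ref{thm:upper}}

We use the events $A_k$ of Appendix \ref{app:routes}. For $k\in\V$ and $W\subseteq\mS$, let
\[
U_k(W):=N\Big(A_k\setminus\bigcup_{w\in W}C_w\Big)
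\]
be the number of infections assigned to $k$ that $W$ leaves unexplained. It is non-increasing in $W$, and it is zero if $k\in W$.

{\em Concentration.} Summing over routes gives $\mu_k\le p\,p_{ki}/\alpha$. Now let $k\notin W$ and $|W|\le M$. The event counted by $U_k(W)$ occurs if $k$ is a seed, $(k,i)$ is live, and no other node of $W\cup\V\cup\{i\}$ is a seed. As $d\le M$ and $p\le1/(4M)$, this has probability at least $p\,p_{ki}(1-p)^{M+d}\ge p\,p_{ki}/2$. By \eqref{eq:chernoff}, each of the inequalities
\begin{equation}\label{eq:U}
U_k(\emptyset)\le\frac{2mp\,p_{ki}}\alpha,\qquad\qquad U_k(W)\ge\frac{mp\,p_{ki}}4\quad(k\notin W,\ |W|\le M)
\end{equation}
fails with probability at most $e^{-mp\,\pmin/16}\le(\delta/(2D))^{2M}$. There are at most $(2D)^{M+1}$ of them, so all hold with probability at least $1-\delta$. Assume that they do.

{\em One false step.} Consider a step, among the first $M$, that adds a non-parent $j$ to the current set $W$. The set $K:=\V\setminus W$ is nonempty, since $j$ has positive score. Put
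\[
x_k:=1-\frac{U_k(W\cup\{j\})}{U_k(W)}\quad\text{for }k\in K,\qquad\qquad x_k:=0\quad\text{for }k\in\V\setminus K .
\]
The score of $j$ equals $\sum_{k\in K}x_kU_k(W)$. It is at least the score of each $l\in K$, which is at least $U_l(W)$. Taking the $l$ with the largest $U_l(W)$ shows that $\sum_kx_k\ge1$. By the inequality of arithmetic and geometric means,
\[
\prod_{k\in\V}(1-x_k)\le\Big(1-\frac1d\Big)^d .
\]

{\em All false steps.} Let $F$ be the number of such steps. Fix a parent $k$, and let $W'$ be the last set reached within the first $M$ steps that does not contain $k$. The product of $1-x_k$ over the $F$ false steps is at least $U_k(W')/U_k(\emptyset)$, which is at least $\alpha/8$ by \eqref{eq:U}. Multiplying over the parents gives $(\alpha/8)^d\le(1-1/d)^{dF}$. Hence
\[
F\le\frac{\ln(8/\alpha)}{\ln\frac d{d-1}}\le d\ln\frac8\alpha .
\]
It follows that $d+F<M$, so greedy stops after fewer than $M$ steps, and $|\widehat\V\setminus\V|=F$.

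By \eqref{eq:U}, a parent outside $\widehat\V$ would still have positive score. So $\V\subseteq\widehat\V$. For a parent $k$ we have $N(C_{k|\widehat\V\setminus\{k\}})\ge U_k(\widehat\V\setminus\{k\})>0$. For a non-parent $j$, the event $C_{j|\widehat\V\setminus\{j\}}$ is empty, because some parent explains the infection whenever $1\le T_i<\infty$. \hfill$\blacksquare$

\end{document}
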